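\documentclass{elsarticle}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{referencetheorem}{Theorem}
\renewcommand{\thereferencetheorem}{\Alph{referencetheorem}}
\theoremstyle{definition}\newtheorem*{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\n}[1]{\left\| #1 \right\|}
\newcommand{\br}[1]{\left( #1 \right)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}
\title{On the convergence of the generalized Approximate Weak Chebyshev
Greedy Algorithm: a short proof by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Approximate Weak Chebyshev Greedy Algorithm (gAWCGA) is a method
of $n$-term approximation in a Banach space which tolerates relative and absolute
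errors in each of its operations. A.\,V.~Dereventsov found conditions on these
errors that ensure convergence in a uniformly smooth space, and proved that they
are necessary for the class of spaces with a modulus of smoothness of a given
power type. We give a short self-contained proof of these results. Sufficiency is
obtained by applying one inequality twice. The inequality compares the functional
used by the algorithm with a Hahn--Banach functional that annihilates the selected
elements. Necessity is obtained by perturbing a single coordinate in $\ell_q$.
We also give a brief construction of a smooth space in which the algorithm
diverges even without errors.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec_intro}

The subject of this paper is the stability of greedy approximation in Banach
spaces. The Weak Chebyshev Greedy Algorithm (WCGA) was introduced by
V.\,N.~Temlyakov in~\cite{T01}. Its version with relative errors, the AWCGA, was
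analyzed in~\cite{T05} and~\cite{D16}. In~\cite{D17} A.\,V.~Dereventsov admitted
absolute errors as well, and obtained a convergence criterion for the resulting
algorithm, the gAWCGA. Our purpose is to give a simpler proof of that criterion.

Let $X$ be a real Banach space. A dictionary is a set $\D = -\D$ of unit vectors
whose linear span is dense in $X$. The algorithm depends on a weakness sequence
$\{(t_n,t'_n)\}_{n=1}^\infty$, a perturbation sequence
$\{(\delta_n,\delta'_n)\}_{n=0}^\infty$, and an error sequence
$\{(\eta_n,\eta'_n)\}_{n=1}^\infty$. All these numbers are non-negative,
and $t_n \leq 1$.

\begin{definition}{{\bf(gAWCGA)}}
Given $f \in X$, start from $f_0 = f$. Step $n \geq 1$ consists of three choices:
\begin{enumerate}
\item a functional $F_{n-1} \in X^*$ with
\begin{equation}\label{step_functional}
\n{F_{n-1}} \leq 1, \qquad
F_{n-1}(f_{n-1}) \geq (1-\delta_{n-1})\n{f_{n-1}} - \delta'_{n-1};
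\end{equation}
\item an element $\phi_n \in \D$ with
\begin{equation}\label{step_element}
F_{n-1}(\phi_n) \geq t_n \sup_{g\in\D} F_{n-1}(g) - t'_n;
\end{equation}
\item an approximant $G_n \in \Phi_n = \spn\{\phi_1,\ldots,\phi_n\}$ whose
remainder $f_n = f - G_n$ obeys
\begin{equation}\label{step_approximant}
\n{f_n} \leq (1+\eta_n)E_n + \eta'_n,
\quad\text{where } E_n = \operatorname{dist}(f,\Phi_n).
\end{equation}
\end{enumerate}
\end{definition}

An infinite sequence of such choices is called a realization. The gAWCGA of $f$
converges if $f_n \to 0$ in all realizations, and diverges otherwise. The AWCGA is
the case where the primed parameters vanish, and the WCGA is the case where all
parameters except $t_n$ vanish.

The convergence proofs in~\cite{T01,T05,D16,D17} follow a common scheme, which is
also the basis of the later unified treatment~\cite{DT19}. One approximates $f$ by
a multiple of an element of the closed convex hull of $\D$, bounds $F_n(G_n)$,
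transfers the resulting bound for $F_n(f)$ to the dictionary, and arrives at a
multiplicative recursion for the errors. In~\cite{D17} this takes four lemmas,
followed by a balancing of the error terms.

We compare $F_n$ instead with the Hahn--Banach functionals that realize the
distances $E_m$. A single inequality, \eqref{key} below, shows both that $F_n$
stays large on the dictionary and that $E_n - E_{n+1}$ is large. The convex hull,
the auxiliary approximation of $f$, the bound for $F_n(G_n)$, and the recursion
are not needed. The computation behind~\eqref{key} is the classical one which shows
that the dual of a uniformly smooth space is uniformly convex (it goes back to
\v{S}mulian; see also~\cite{L63}). A related qualitative result is due to
Dilworth, Kutzarova, and Temlyakov~\cite{DKT02}: the WCGA with a constant positive
weakness sequence converges in reflexive spaces with a Fr\'echet differentiable
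norm and the Kadec--Klee property. We do not claim as new the general idea of
passing to a limit of the norming functionals.

The theorems are formulated in section~\ref{sec_statements} and proved in
section~\ref{sec_proofs}. Section~\ref{sec_smooth} contains a short proof of the
other result of~\cite{D17}, that the WCGA may diverge in a smooth space.

\section{Conditions for the convergence of the gAWCGA}\label{sec_statements}

The modulus of smoothness of $X$ is the function
\[
\rho(u) = \sup_{\n{x}=\n{y}=1} \frac{\n{x+uy}+\n{x-uy}}{2} - 1, \qquad u \geq 0,
\]
and $X$ is called uniformly smooth if $\rho(u)/u \to 0$ as $u \to 0$. For
$1 < q \leq 2$ we write $X \in \mathcal{P}_q$ if $\rho(u) \leq \gamma u^q$ with
some $\gamma > 0$, and we put $p = q/(q-1)$. The space $\ell_q$ belongs to
$\mathcal{P}_q$, because the inequality $|a+b|^q + |a-b|^q \leq 2(|a|^q+|b|^q)$
gives $\rho(u) \leq (1+u^q)^{1/q} - 1 \leq u^q/q$.

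Let $X$ be uniformly smooth and $0 < \theta \leq 1/2$. Following~\cite{T01}, we
denote by $\xi_n = \xi_n(\theta)$ the positive solution of
\begin{equation}\label{xi}
\rho(\xi_n) = \theta t_n \xi_n,
\end{equation}
and we set $\xi_n = 0$ if $t_n = 0$. Since $\rho$ is continuous and
$\rho(u) \geq u-1$, the solution exists and $\xi_n \leq 2$.

We quote two earlier results for comparison; neither is used below. The first is
Theorem~2.1 of~\cite{T01}.

\begin{referencetheorem}
Let $X$ be uniformly smooth. If $\sum_{n} t_n\xi_n = \infty$ for each
$0 < \theta \leq 1/2$, then the WCGA converges for all dictionaries and all
elements of $X$.
\end{referencetheorem}

Relative errors were added in~\cite{T05}, and it was found in~\cite{D16} that they
have to be small only on a suitable set of steps. For an infinite set
$\Lambda \subset \mathbb{N}$ and non-negative $a_n, b_n$, we say that
$a_n = o(b_n)$ along $\Lambda$ if for each $\kappa > 0$ one has
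$a_n \leq \kappa b_n$ for all large $n \in \Lambda$. The second result is
Theorem~1 of~\cite{D16}.

\begin{referencetheorem}
Let $\delta_n \leq 1$ and $\sup_n \eta_n < \infty$. The AWCGA converges for all
$X \in \mathcal{P}_q$, all dictionaries, and all elements exactly when there is a
set $\Lambda$ such that $\sum_{n\in\Lambda} t_{n+1}^p = \infty$ and
$\delta_n + \eta_n = o(t_{n+1}^p)$ along $\Lambda$.
\end{referencetheorem}

The next two statements are Theorems~1 and~2 of~\cite{D17}. The subsequence
$\{n_k\}$ of that paper is our set $\Lambda$. The four identical conditions imposed
there on $\delta_n$, $\delta'_n$, $\eta_n$, $\eta'_n$ are written here as one
equivalent condition on the sum
\[
\eps_n = \delta_n + \delta'_n + \eta_n + \eta'_n, \qquad n \geq 1.
\]

\begin{theorem}\label{thm_general}
Let $X$ be uniformly smooth. Suppose that
\begin{equation}\label{cond_bounded}
\sup_{n\geq1} \eta_n < \infty, \qquad \lim_{n\to\infty} \eta'_n = 0,
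\end{equation}
and that there is a set $\Lambda \subset \mathbb{N}$ such that for each
$0 < \theta \leq 1/2$
\begin{equation}\label{cond_general}
\sum_{n\in\Lambda} t_{n+1}\xi_{n+1} = \infty, \quad
t'_{n+1} = o(t_{n+1}), \quad
\eps_n = o(t_{n+1}\xi_{n+1}) \quad\text{along } \Lambda.
\end{equation}
Then the gAWCGA converges for every dictionary $\D$ and every $f \in X$.
\end{theorem}

For moduli of power type this becomes a criterion.

\begin{theorem}\label{thm_power}
Let $1 < q \leq 2$. The gAWCGA converges for every $X \in \mathcal{P}_q$, every
dictionary $\D$, and every $f \in X$ if and only if~\eqref{cond_bounded} holds and
there is a set $\Lambda \subset \mathbb{N}$ such that
\begin{equation}\label{cond_power}
\sum_{n\in\Lambda} t_{n+1}^p = \infty, \quad
t'_{n+1} = o(t_{n+1}), \quad
\eps_n = o(t_{n+1}^p) \quad\text{along } \Lambda.
\end{equation}
If these conditions fail, divergence occurs already in $\ell_q$ with the
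dictionary formed by the canonical basis vectors and their negatives.
\end{theorem}

In particular, as observed in~\cite{D17}, summable errors do not affect convergence.

\begin{corollary}\label{cor_summable}
Let $\{\eps_n\} \in \ell_1$ and $\{t'_n\} \in \ell_p$. Then the gAWCGA converges
for all $X \in \mathcal{P}_q$, $\D$, and $f$ if and only if $\sum_n t_n^p = \infty$.
\end{corollary}

\section{Proofs of the convergence theorems}\label{sec_proofs}

We use the Hahn--Banach theorem in the following form: if $\Phi$ is a linear
subspace of $X$ and $\operatorname{dist}(f,\Phi) > 0$, then some functional of norm
one vanishes on $\Phi$ and takes the value $\operatorname{dist}(f,\Phi)$ at $f$.

\begin{proof}[Proof of Theorem~\ref{thm_general}]
Fix a realization and put $\Phi_\infty = \bigcup_n \Phi_n$. The numbers $E_n$
decrease to $E_\infty = \operatorname{dist}(f,\Phi_\infty)$.
By~\eqref{step_approximant} and~\eqref{cond_bounded} it is enough to show that
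$E_\infty = 0$. Suppose that $E_\infty > 0$, and for $1 \leq m \leq \infty$ take
$H_m \in X^*$ with
\begin{equation}\label{hahn_banach}
\n{H_m} = 1, \qquad H_m = 0 \text{ on } \Phi_m, \qquad H_m(f) = E_m.
\end{equation}
Let $n \in \mathbb{N}$, $n \leq m$, and $x = f_n/\n{f_n}$. We have $H_m(f_n) = E_m$
and $\n{f_n} \geq E_n \geq E_\infty$, so~\eqref{step_functional}
and~\eqref{step_approximant} give
\[
1 - F_n(x) \leq \delta_n + \frac{\delta'_n}{E_\infty}, \qquad
1 - H_m(x) \leq \eta_n + \frac{\eta'_n + E_n - E_m}{E_\infty}.
\]
For any unit vector $y$ and any $u \geq 0$, the definition of $\rho$ gives
\[
F_n(x+uy) + H_m(x-uy) \leq 2 + 2\rho(u).
\]
Add these three inequalities and take the supremum over $y$. With
$C = \max\{1, 1/E_\infty\}$ the result is
\begin{equation}\label{key}
u\n{F_n - H_m} \leq 2\rho(u) + C\br{\eps_n + E_n - E_m}.
\end{equation}

First let $m = \infty$. Since $t_{n+1}\xi_{n+1} \leq 2$, we have $\eps_n \to 0$
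along $\Lambda$, whence $\limsup_{n\in\Lambda} \n{F_n - H_\infty} \leq 2\rho(u)/u$
for all $u > 0$. By uniform smoothness, $F_n \to H_\infty$ along $\Lambda$. As
$H_\infty \neq 0$, there is $g \in \D$ with $H_\infty(g) > 0$. Fix
$\theta = H_\infty(g)/4 \in (0,1/4]$. Then $F_n(g) \to 4\theta$ and
$t'_{n+1} = o(t_{n+1})$ along $\Lambda$. Using $H_{n+1}(\phi_{n+1}) = 0$
and~\eqref{step_element}, we get for all large $n \in \Lambda$
\[
\n{F_n - H_{n+1}} \geq F_n(\phi_{n+1})
\geq t_{n+1}F_n(g) - t'_{n+1} \geq 3\theta t_{n+1}.
\]

Now let $m = n+1$ and $u = \xi_{n+1}(\theta)$ in~\eqref{key}. In view
of~\eqref{xi}, for all large $n \in \Lambda$
\[
\theta t_{n+1}\xi_{n+1} \leq C\br{\eps_n + E_n - E_{n+1}}.
\]
By~\eqref{cond_general} the term $C\eps_n$ is eventually at most half of the
left-hand side. Since $\sum_{n\geq1} (E_n - E_{n+1}) \leq E_1$, it follows that
$\sum_{n\in\Lambda} t_{n+1}\xi_{n+1} < \infty$, contrary to~\eqref{cond_general}.
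\end{proof}

In the necessity part of Theorem~\ref{thm_power} we keep three ideas of the earlier
examples: the coordinates $t_n^{p-1}$ from~\cite{T01}, and,
from~\cite{D16,D17}, the splitting of the steps into accurate and inaccurate ones
and the use of many small coordinates that are never selected. The simplification
is that the errors in~\eqref{step_functional} and~\eqref{step_approximant} are
produced by the same perturbation of one coordinate and are checked by the same
line~\eqref{chain}. Only exact norming functionals of explicit vectors occur, so
no dual norm has to be estimated.

\begin{proof}[Proof of Theorem~\ref{thm_power}]
If $\rho(u) \leq \gamma u^q$, then~\eqref{xi} yields
$t_n\xi_n \geq (\theta/\gamma)^{p-1}t_n^p$. Hence~\eqref{cond_power}
implies~\eqref{cond_general}, and sufficiency follows from
Theorem~\ref{thm_general}.

For necessity let $X = \ell_q(\mathbb{Z})$ and
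$\D = \{\pm e_j\}_{j\in\mathbb{Z}}$. Denote by $J_x$ the norming functional of
$x \neq 0$, so that $\n{J_x} = 1$, $J_x(x) = \n{x}$, and
\[
J_x(e_j) = \operatorname{sgn}(x_j)\br{|x_j|/\n{x}}^{q-1}.
\]

\smallskip
\emph{Suppose that~\eqref{cond_bounded} fails.}
For $f$ of infinite support, let $F_{n-1} = J_{f_{n-1}}$, let $\phi_n$ maximize
$F_{n-1}$ on $\D$, and choose $G_n$ with equality in~\eqref{step_approximant}.
The last choice is possible because $G \mapsto \n{f-G}$ maps $\Phi_n$ onto
$[E_n,\infty)$. Then $\n{f_n} \geq \eta_nE_n + \eta'_n$, which proves divergence if
$\eta'_n \not\to 0$. If $\{\eta_n\}$ is unbounded, pick $m_1 < m_2 < \cdots$ with
$\eta_{m_k} \geq 2^k$ and take
\[
f = \sum_{k=1}^\infty 2^{-k}m_k^{-1/q}\br{e_1 + \dots + e_{2m_k}}.
\]
This series converges absolutely. After $m_k$ steps, at least $m_k$ coordinates of
size at least $2^{-k}m_k^{-1/q}$ have not been selected. Thus
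$E_{m_k} \geq 2^{-k}$ and $\n{f_{m_k}} \geq 1$ for all $k$.

\smallskip
\emph{Suppose that no set $\Lambda$ satisfies~\eqref{cond_power}.}
For $M \in \mathbb{N}$ let
\[
S_M = \left\{ n \geq 1 :\ \eps_n \leq 2t_{n+1}^p/M
\ \text{ and }\ t'_{n+1} \leq M^{-1/p}t_{n+1} \right\}.
\]
If $\sum_{n\in S_M} t_{n+1}^p$ were infinite for all $M$, we could choose disjoint
finite sets $B_M \subset S_M$ with $\sum_{n\in B_M} t_{n+1}^p \geq 1$, and their
union would satisfy~\eqref{cond_power}. So we may fix $M$ for which this sum is
finite. Put $S = S_M$, $c = M^{-1/q}$, and $s_n = c\,t_{n+1}^{p-1}$. Then
$s_n \leq c$ and $s_n^q = t_{n+1}^p/M$. Moreover $(s_n/c)^{q-1} = t_{n+1}$, so
\begin{equation}\label{admissible}
J_x(e_j) = t_{n+1}\sup_{g\in\D} J_x(g)
\quad\text{whenever } \n{x}_\infty = c \text{ and } x_j = s_n.
\end{equation}
For $n \geq 1$ define the following elements of $X$:
\[
r_n = c\sum_{j=1}^M e_{-j} + \sum_{j\in S,\ j\geq n} s_je_j,
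\qquad v_n = r_n + s_ne_0.
\]
Both have largest coordinate $c$ and norm at least $1$. Therefore
\begin{equation}\label{chain}
\n{v_n} \geq \n{r_n} \geq J_{v_n}(r_n)
= \n{v_n} - \frac{s_n^q}{\n{v_n}^{q-1}} \geq \n{v_n} - s_n^q.
\end{equation}

We claim that $f = ce_0 + r_1$ has a realization in which
\[
\phi_1 = e_0, \qquad
\phi_{n+1} = e_n \ \text{ for } n \in S, \qquad
\phi_{n+1} = e_0 \ \text{ for } n \notin S.
\]
For these elements $\Phi_n$ is spanned by $e_0$ and the $e_j$ with $j \in S$,
$j < n$. Thus $E_n = \n{r_n} \geq 1$, and the claim implies divergence. Note also
that $f - r_n$ and $f - v_n$ both lie in $\Phi_n$.

The functional $F_0 = J_f$ attains its maximum on $\D$ at $\phi_1 = e_0$. It
remains to specify $f_n$ and $F_n$ for each $n \geq 1$. If $n \notin S$, then
$t'_{n+1} > M^{-1/p}t_{n+1}$ or $\eps_n > 2s_n^q$. Hence at least one of the
following cases occurs, and we use the first one that does.
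\begin{enumerate}
\item $n \in S$. Take $f_n = r_n$ and $F_n = J_{r_n}$.
\item $t'_{n+1} > M^{-1/p}t_{n+1}$. Take again $f_n = r_n$ and $F_n = J_{r_n}$.
\item $\delta_n + \delta'_n > s_n^q$. Take $f_n = r_n$ and $F_n = J_{v_n}$.
By~\eqref{chain} and $\n{f_n} \geq 1$,
\[
F_n(f_n) \geq \n{f_n} - s_n^q \geq (1-\delta_n)\n{f_n} - \delta'_n.
\]
\item $\eta_n + \eta'_n > s_n^q$. Take $f_n = v_n$ and $F_n = J_{v_n}$.
By~\eqref{chain} and $E_n \geq 1$,
\[
\n{f_n} \leq E_n + s_n^q \leq (1+\eta_n)E_n + \eta'_n.
\]
\end{enumerate}
Outside case~3 we have $F_n = J_{f_n}$, and outside case~4 we have
$\n{f_n} = E_n$. So~\eqref{step_functional} and~\eqref{step_approximant} always
hold. In cases~1, 3, and~4 the element $\phi_{n+1}$ satisfies~\eqref{step_element}
by~\eqref{admissible}. In case~2 it does so because $F_n(e_0) = 0$, while
$\sup_{g\in\D} F_n(g) \leq c^{q-1} = M^{-1/p}$ makes the right-hand side
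of~\eqref{step_element} negative. This proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_summable}]
Necessity is contained in Theorem~\ref{thm_power}. Conversely, let
$\sum_n t_n^p = \infty$. For $n \notin S_M$ we have
$t_{n+1}^p \leq M\br{\eps_n + (t'_{n+1})^p}$, so
$\sum_{n\in S_M} t_{n+1}^p = \infty$ for all $M$. As above, this gives a set
satisfying~\eqref{cond_power}, and~\eqref{cond_bounded} holds since $\eps_n \to 0$.
\end{proof}

\section{Divergence of the WCGA in a smooth space}\label{sec_smooth}

A space is called smooth if each non-zero vector has only one norming functional.
The following result is proved in~\cite{D17} by means of a recursively defined norm
on $\ell_1$, whose norming functionals are calculated explicitly. We use a variant
of the dictionary of that paper, but replace the norm by a classical smooth
renorming (cf.~\cite{Day55}). The functionals~\eqref{hahn_banach} can then be
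identified without calculation.

\begin{theorem}
There are a smooth space $X$ isomorphic to $\ell_1$, a dictionary $\D$, and an
element $f \in \spn\D$ for which the WCGA diverges with every weakness sequence.
\end{theorem}

\begin{proof}
For $a \in \ell_\infty$ let
\[
\n{a}_* = \n{a}_\infty + \Big(\sum_{j=1}^\infty 2^{-j}a_j^2\Big)^{1/2}.
\]
This norm lies between $\n{a}_\infty$ and $2\n{a}_\infty$. Its unit ball is
weak$^*$ closed, since each summand is a supremum of weak$^*$ continuous functions.
By the bipolar theorem it is dual to a norm $\n{\cdot}$ on $\ell_1$, and
\[
\tfrac12\n{x}_1 \leq \n{x} \leq \n{x}_1.
\]
Let $X = (\ell_1,\n{\cdot})$. The Euclidean summand makes $\n{\cdot}_*$ strictly
convex, so $X$ is smooth. Replacing non-zero coordinates of $a$ by zeros strictly
decreases $\n{a}_*$, so the norming functional of a vector is supported within the
support of that vector.

Let $g_0 = e_1 - 2e_2 + 2e_3$, let $g_k = e_k - e_{k+1}$ for $k \geq 1$, and put
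\[
\D = \{\pm g_k/\n{g_k}\}_{k=0}^\infty, \qquad f = e_1 = g_0 + 2g_2.
\]
The span of $\D$ contains every $e_j$, so $\D$ is a dictionary. Also
$\n{g_k} \leq 2 < 5/2 \leq \n{g_0}$ for $k \geq 1$.

We run the WCGA with $t_n = 1$; this realization is admissible for every weakness
sequence. Assume that $\Phi_n = \spn\{g_1,\ldots,g_n\}$, which is true for $n = 0$
with $\Phi_0 = \{0\}$ and $E_0 = \n{f}$. Then $f_n$ is supported in
$\{1,\ldots,n+1\}$ and its coordinates add up to $1$, so $E_n = \n{f_n} \geq 1/2$.
The functional $H_n$ from~\eqref{hahn_banach} norms $f_n$, and hence equals $F_n$.
It vanishes at $g_1,\ldots,g_n$ and at all $e_j$ with $j > n+1$, so
\[
F_n(x) = E_n\br{x_1 + \dots + x_{n+1}}.
\]
Consequently $|F_n(g_0)| = F_n(g_{n+1}) = E_n$, and $F_n(g_k) = 0$ for all other
$k$. Since $\n{g_{n+1}} < \n{g_0}$, the algorithm selects
$\phi_{n+1} = g_{n+1}/\n{g_{n+1}}$. By induction, $\n{f_n} \geq 1/2$ for all $n$.
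\end{proof}

\end{document}
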